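# Sharp Thresholds for Moving-Basepoint Limit Theorems on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent-space inference averages Riemannian logarithms at a basepoint estimated from the data. We ask whether *every* consistent estimator of the Fréchet mean can serve as basepoint, in the sense that the centered average keeps its central limit theorem. For a law with density $\psi$ on a smooth closed manifold, we prove that it can whenever
$$\int_0^\infty P\{\ln\psi>z^2\}^{1/2}\,dz<\infty,$$
with no hypothesis on the cut locus, and that no weaker tail condition suffices. In particular, finite entropy does not. We also locate two companion thresholds: quasianalyticity for the metric, and $n^{-1/2}$ for the distance from the basepoint to the mean. Beyond these thresholds, a Hotelling test at a consistent basepoint can reject with probability tending to one when the two populations are identical. For singular laws, even the uniform law of large numbers for logarithms can fail. The counterexamples exist on every closed manifold of dimension at least two.

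## 1. Introduction

### 1.1 Motivation: a moving basepoint also moves the cut locus

The tangent-space tests of Huckemann (2012) and Bhattacharya and Bhattacharya (2012) take logarithms at an estimate $a_n$ of the population Fréchet mean $\mu$. Write $h_a:=\tau_{a,\mu}\log_a$ for the logarithm at $a$, parallel transported to $\mu$, and $P_n$ for the empirical measure. Since $Ph_\mu=0$,
$$P_nh_{a_n}=P_nh_\mu+Ph_{a_n}+(P_n-P)(h_{a_n}-h_\mu).\tag{1.1}$$
Pal (2026a) shows that the middle term changes the limiting covariance of arithmetic contrasts, and corrects the Wald test accordingly.

We study the last term. It is negligible when the data stay away from the cut locus. Otherwise, an arbitrarily small motion of the basepoint can make the logarithm of an observation jump. Hotz, Le and Wood (2024) treat this term by a Donsker argument. Pal (2026a, Remark B.1) identifies gaps in that argument, and therefore takes the required stochastic equicontinuity as a hypothesis.

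### 1.2 The consistent-basepoint problem

This suggests a question about the logarithms themselves: **is consistency of the basepoint enough to make the last term of (1.1) $o_p(n^{-1/2})$, and if not, exactly what more is needed?**

One might expect consistency to suffice, since the $h_a$ are bounded, depend on finitely many parameters, and come from a smooth geodesic flow. It does not, even for a law with a density, a unique mean and a positive definite Hessian. The conclusion can be restored by restricting the density, the metric or the basepoint, and we find the exact threshold in each case.

| Restricted object | Sufficient condition | Counterexamples exist for |
|---|---|---|
| Density, with $P\{\ln\psi>t\}\le\Psi(t)$ | $\int_0^\infty\sqrt{\Psi(z^2)}\,dz<\infty$ | every other nonincreasing $\Psi$ |
| Metric, in a Denjoy–Carleman class | the class is quasianalytic | every other such class |
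| Basepoint, within $\delta_n$ of $\mu$ | $\delta_n=O(n^{-1/2})$ | every $\delta_n$ with $\sqrt n\,\delta_n\to\infty$ |

### 1.3 Contribution of the paper

The main result is the density threshold, Theorem 3.1. Its positive half rests on a quantitative stability estimate for the cut locus that holds on every closed manifold. Its negative half, like all our counterexamples, uses small conformal bumps that let the basepoint choose which observations are reached from which side of a cylinder.

The closest positive result is due to Nakabayashi (2026, Lemma IV.2). He proves polynomial bracketing bounds for one-sided derivatives of the squared distance when the Fréchet function is $C^{1,\alpha}$ near $\mu$. Cao (2026, Theorem 5.5) uses a Donsker argument under assumptions that make the Fréchet function twice differentiable near $\mu$. Pal (2026b) bypasses the Donsker step in the CLT for the sample mean. Theorem 3.1 assumes nothing about the smoothness of the Fréchet function or the geometry of the cut locus, and it has a matching converse. Remark 5.3 gives a more detailed comparison.

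The closest negative result is due to Tian and Royset (2025), who show that uniform laws of large numbers can fail for subdifferentials of specially constructed random convex functions. Our counterexamples use the same broad idea of a parameter that encodes the sample. Here, however, all the functions must be squared distances of one smooth metric, and the density threshold requires control of their geometry at all scales simultaneously.

The positive halves of the metric and radius thresholds adapt known methods, credited where they are used. The new content of those two theorems is their sharpness.

### 1.4 Organization of the paper

Section 2 fixes the notation. Section 3 states the theorems and proves their positive parts. Section 4 constructs the counterexamples. Section 5 gives the consequences for tangent-space tests. The two longer geometric proofs are in Appendices A and B.

## 2. Setup

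Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $d$ and diameter $D$. A vector $v\in T_aM$ is *minimizing* if $d_g(a,\exp_av)=\|v\|$.

Recall that $x\notin\operatorname{Cut}(a)$ if and only if there is exactly one minimizing geodesic from $a$ to $x$ and its endpoints are not conjugate along it. Equivalently, a minimizing geodesic from $a$ to $x$ remains minimizing slightly beyond $x$. The cut relation is symmetric and closed.

As in Pal (2026a), we set $\log_ax:=0$ for $x\in\operatorname{Cut}(a)$. The natural logarithm is written $\ln$. The symbol $C$ denotes constants that may change from line to line.

We use the standard semiconcavity inequality: if $v$ is minimizing and $\exp_av=x$, then
$$d_g(\exp_a\theta,x)^2\le\|v\|^2-2\langle v,\theta\rangle+C\|\theta\|^2,\qquad\|\theta\|\le D.\tag{2.1}$$
It follows by expanding the energy of a smooth variation of the geodesic. The constant is uniform by compactness.

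Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and put $\mathbb G_n:=\sqrt n(P_n-P)$. Let $\mu$ minimize $F(a):=P\,d_g(a,\cdot)^2$. By Lytchak and Huckemann (2025, Theorem 1.4), $P(\operatorname{Cut}(\mu))=0$. Hence $Ph_\mu=0$, and
$$\sup_{d_g(a,\mu)\le\delta}\|h_a-h_\mu\|\longrightarrow0\quad\text{boundedly and $P$-a.e., as }\delta\downarrow0.\tag{2.2}$$
Put $\Sigma:=\operatorname{Cov}(\log_\mu X_1)$ and, for compact $B\subset M$,
$$\mathcal L(B):=\{x\mapsto\langle\log_ax,e\rangle:\ a\in B,\ e\in T_aM,\ \|e\|\le1\}.$$
This family is jointly Borel and has a compact index set, so all suprema below are universally measurable.

**Definition 2.1 (Regularity, stability and divergent basepoints).**

1. The law $P$ is *regular* if $\mu$ is its unique Fréchet mean, $\Sigma\succ0$, and $F(\exp_\mu v)=F(\mu)+\frac12\langle Hv,v\rangle+o(\|v\|^2)$ with $H\succ0$.
2. It is *basepoint-stable* at $\mu$ if, for every $\varepsilon>0$,
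$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{d_g(a,\mu)\le\delta}\|\mathbb G_n(h_a-h_\mu)\|>\varepsilon\Big)=0.\tag{2.3}$$
3. A *divergent basepoint sequence* is a sequence of measurable functions $a_n=a_n(X_1,\ldots,X_n)$, each taking finitely many values, such that $a_n\to\mu$ uniformly in the sample and $\|\mathbb G_n\log_{a_n}\|\to\infty$ in probability.

Condition (2.3) is the equicontinuity hypothesis of Pal (2026a, Lemma 4.4). It gives $\mathbb G_nh_{a_n}\xrightarrow{\mathcal D}N(0,\Sigma)$ for every consistent $a_n$, and so excludes divergent basepoint sequences. By (2.2), it holds whenever $\mathcal L(B)$ is $P$-Donsker for some ball $B$ about $\mu$.

**Definition 2.2 (Denjoy–Carleman classes).** Let $1=W_0\le W_1\le\cdots$ be log-convex, with $\sup_{j\ge1}(W_{j+1}/W_j)^{1/j}<\infty$. A function on a real-analytic manifold is of class $C^W$ if, locally in analytic charts, $|\partial^\kappa f|\le A^{|\kappa|+1}|\kappa|!\,W_{|\kappa|}$ for some $A$ and all multi-indices $\kappa$. The class is *quasianalytic* if $\sum_{j\ge1}W_{j-1}/(jW_j)=\infty$.

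The analytic class $W\equiv1$ is quasianalytic. The Gevrey classes $W_j=(j!)^s$, $s>0$, are not.

## 3. Thresholds for moving basepoints

### 3.1 Statements of the theorems

**Theorem 3.1 (The density threshold).** *Let $\Psi:[0,\infty)\to[0,1]$ be nonincreasing, and put $I(\Psi):=\int_0^\infty\sqrt{\Psi(z^2)}\,dz$.*

*(i) Suppose $I(\Psi)<\infty$. Let $P$ have a density $\psi$, with respect to volume, on an open set $O\supset\operatorname{Cut}(\mu)$, with*
$$P\{x\in O:\ln\psi(x)>t\}\le\Psi(t)\quad\text{for all large }t.\tag{3.1}$$
*Then $P$ is basepoint-stable at $\mu$. If $O=M$, then $\mathcal L(M)$ is $P$-Donsker.*

*(ii) Suppose $I(\Psi)=\infty$. Every closed connected manifold of dimension at least two carries a smooth metric and a regular law that satisfies (3.1) with $O=M$ and has a divergent basepoint sequence.*

For example, $\int\psi(\ln_+\psi)^{1+\varepsilon}<\infty$ is sufficient, by Markov's inequality. The tail $\Psi(t)=1/(t\ln^2t)$ forces $\int\psi\ln_+\psi<\infty$ but has $I(\Psi)=\infty$, so finite entropy is not sufficient.

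The sharp condition says that $\sqrt{\ln_+\psi(X_1)}$ lies in the Lorentz space $L_{2,1}$. The same space occurs in the multiplier CLT of Ledoux and Talagrand (1986).

**Theorem 3.2 (The metric threshold).** *Let $M$ be a closed connected real-analytic manifold.*

*(i) If $C^W$ is quasianalytic and $g$ is of class $C^W$, then $\mathcal L(M)$ is Donsker for every law. Every law is therefore basepoint-stable at each of its Fréchet means.*

*(ii) If $C^W$ is not quasianalytic and $d\ge2$, then $M$ carries a metric of class $C^W$ and a regular absolutely continuous law with a divergent basepoint sequence.*

**Theorem 3.3 (The radius threshold).**

*(i) Let $P$ be regular and $d_g(a_n,\mu)=O_p(n^{-1/2})$. Suppose that $(P+P_n)(\operatorname{Cut}(a_n))=0$ with probability tending to one. Then $\mathbb G_n(h_{a_n}-h_\mu)=o_p(1)$.*

*(ii) If $\delta_n>0$ and $\sqrt n\,\delta_n\to\infty$, the example in Theorem 3.2(ii) can be chosen with $d_g(a_n,\mu)\le\delta_n$ for all $n$.*

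The cut-locus proviso in (i) says that the zero extension of the logarithm is not used. The basepoints in (ii) satisfy it almost surely, because they take finitely many values and $P$ has a density.

**Theorem 3.4 (Failure of the law of large numbers).** *Every closed connected manifold of dimension at least two carries a smooth metric, a point $o$, and a law $P$, uniform on a piece of smooth hypersurface, with the following property. For any $\delta_n>0$ there are measurable $a_n$ such that, almost surely and for every $n$,*
$$d_g(a_n,o)\le\delta_n\qquad\text{and}\qquad\|(P_n-P)\log_{a_n}\|\ge1.$$

By (2.2), such a point $o$ cannot be a Fréchet mean. On a torus, the metrics in all the counterexamples can be taken arbitrarily $C^\infty$-close to a flat metric.

### 3.2 Proofs of the positive parts

#### 3.2.1 Cut-locus stability and bracketing: proof of Theorem 3.1(i)

For $t>0$ put
$$\Omega_t(a):=\{\exp_av:\ (1+t)v\text{ is minimizing}\}.$$

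**Lemma 3.5 (Quantitative stability of the logarithm).** *There are $c,C,t_0>0$, depending only on $(M,g)$, such that the following hold for all $a\in M$ and $0<t\le t_0$.*

*(a) The set $M\setminus\Omega_t(a)$ has volume at most $Ct$ and lies within distance $Dt$ of $\operatorname{Cut}(a)$.*

*(b) If $x\in\Omega_t(a)$ and $d_g(a,b)\le ct^4$, then $x\notin\operatorname{Cut}(b)$ and $\|\tau_{b,a}\log_bx-\log_ax\|\le Ct$.*

The proof is in Appendix A. Related estimates for the cut time appear in Itoh and Tanaka (2001) and, on surfaces, in Figalli, Rifford and Villani (2011).

*Proof of Theorem 3.1(i).* By Lemma 3.5(a) and closedness of the cut relation, there is a closed ball $B$ about $\mu$ such that $M\setminus\Omega_t(a)\subset O$ for all $a\in B$ and all small $t$. If $O=M$, take $B=M$.

Choose a $ct^4$-net of points $b_i\in B$, and a $t$-net of vectors $e_{il}$ in the unit ball of each $T_{b_i}M$. This requires at most $Ct^{-5d}$ pairs. By Lemma 3.5(b), the brackets with endpoints
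$$\langle\log_{b_i}x,e_{il}\rangle\pm\big(Ct+2D\,\mathbf 1\{x\notin\Omega_t(b_i)\}\big)$$
cover $\mathcal L(B)$.

Take $t=e^{-2z^2}$ with $z\ge z_0$, where $z_0$ is large. Splitting according to whether $\psi\le e^{z^2}$ gives
$$P(M\setminus\Omega_t(b_i))\le Ce^{-z^2}+\Psi(z^2).$$
Thus at most $e^{Cz^2}$ brackets, each of $L^2(P)$-size at most
$$\Delta(z):=C\big(e^{-z^2/2}+\sqrt{\Psi(z^2)}\big),$$
cover $\mathcal L(B)$. Since $\Delta$ decreases to zero,
$$\sqrt{\ln N_{[\,]}(\varepsilon,\mathcal L(B),L^2(P))}\le C\big(z_0+1+\operatorname{Leb}\{z\ge z_0:\Delta(z)\ge\varepsilon\}\big).$$
By Fubini's theorem, the integral of the right side over $0<\varepsilon<1$ is at most $C(z_0+1+\int_{z_0}^\infty\Delta)$, which is finite. The bracketing CLT (van der Vaart 1998, Theorem 19.5) shows that $\mathcal L(B)$ is Donsker. ∎

#### 3.2.2 Definability: proof of Theorem 3.2(i)

The geometric idea goes back to Buchner (1977), who proved that analytic cut loci are subanalytic. Tian and Royset (2026) use o-minimality to obtain uniform laws for subdifferentials. Im and Jeon (2026) use analyticity to verify VC conditions for logarithms inside normal neighborhoods.

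*Proof.* We use three published facts.

- The flow of a $C^W$ vector field is of class $C^W$ (Komatsu 1980).
- If $C^W$ is quasianalytic, the real field expanded by the restrictions of $C^W$ functions to compact cubes is o-minimal (Rolin, Speissegger and Wilkie 2003).
- A definable family of sets in an o-minimal structure is a VC class (Laskowski 1992).

The class $C^W$ contains the analytic functions and is closed under products, composition, differentiation and reciprocals. Hence the geodesic vector field, and therefore $\exp$, is of class $C^W$.

Embed $M$ analytically in a Euclidean space. Finitely many coordinate cubes cover $\{(a,v)\in TM:\|v\|\le2D\}$, so this set and the restrictions of $g$ and $\exp$ to it are definable. On this set, $v$ is minimizing if and only if no shorter vector has the same image under $\exp_a$. This is a definable condition.

Next, $x\notin\operatorname{Cut}(a)$ and $\log_ax=v$ hold if and only if $\exp_av=x$ and $tv$ is minimizing for some $t\in(1,2)$. So the graph of the zero-extended logarithm is definable. Consequently $\mathcal L(M)$ is a bounded VC-subgraph class, and it is Donsker for every law (van der Vaart 1998, Theorem 19.14 and Lemma 19.15). ∎

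#### 3.2.3 Convexity: proof of Theorem 3.3(i)

This is the convexity argument of Niemiro (1992), applied after adding a quadratic.

*Proof.* By (2.1), for a suitable $C$ the functions $\phi_x(\theta):=C\|\theta\|^2-d_g(\exp_\mu\theta,x)^2$ are convex and uniformly Lipschitz on a fixed ball. For $P$-a.e. $x$ we have $\nabla\phi_x(0)=2\log_\mu x$. Define the convex functions
$$\Lambda_n(v):=\sum_{l=1}^n\big[\phi_{X_l}(v/\sqrt n)-\phi_{X_l}(0)-\langle\nabla\phi_{X_l}(0),v\rangle/\sqrt n\big],\qquad\bar\Lambda_n:=\mathbb E\Lambda_n.$$
By regularity, $\bar\Lambda_n(v)\to\Lambda(v):=C\|v\|^2-\frac12\langle Hv,v\rangle$. By dominated convergence, $\operatorname{Var}\Lambda_n(v)\to0$.

When convex functions converge pointwise to a differentiable limit, their subgradients converge locally uniformly (Rockafellar 1970, Theorems 10.8 and 24.5). Apply this to $\bar\Lambda_n$, and to $\Lambda_n$ along subsequences converging almost surely on a countable dense set. With $\theta_n:=\log_\mu a_n$, the cut-locus proviso gives
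$$2\,\mathbb G_n\big((D_{\theta_n}\exp_\mu)^*\log_{a_n}-\log_\mu\big)=(\nabla\Lambda_n-\nabla\bar\Lambda_n)(\sqrt n\,\theta_n)=o_p(1).$$
In particular, $\mathbb G_n\log_{a_n}=O_p(1)$. Since $(D_{\theta_n}\exp_\mu)^*-\tau_{a_n,\mu}=o_p(1)$ in operator norm, the claim follows. ∎

## 4. Metrics whose cut loci can select the sample

We first work on the cylinder $Z:=\mathbb R\times(\mathbb R/2\mathbb Z)$, with coordinates $(s,y)$, flat metric $g_0$, and
$$g=(1+u)^2g_0,\qquad u\ge0\text{ smooth and compactly supported}.$$
Discs, segments and $|\cdot|$ refer to $g_0$. Definition 2.1 applies unchanged to compactly supported laws on $Z$. Subsection 4.6 transfers the examples to closed manifolds.

### 4.1 Switching geodesics

**Lemma 4.1 (Switching one geodesic).** *Let $a=(\alpha,y_0)$ and $x=(\xi,y_0+1-w)$, with $|\xi-\alpha|\le\frac1{20}$ and $0<w\le\frac1{20}$. Let $\gamma^\pm$ be the segments from $a$ to $x$ with velocities $v^\pm:=(\xi-\alpha,\pm1-w)$.*

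*(a) If $\gamma^+$ misses $\operatorname{supp}u$, then $x\notin\operatorname{Cut}(a)$ and $\log_ax=v^+$.*

*(b) Suppose $\gamma^-$ misses $\operatorname{supp}u$, and $u\ge\eta$ on a disc of radius $2\rho$ centered on $\gamma^+$, where $0<\eta\le\rho\le\frac1{10}$ and $2w<\eta\rho$. Then $x\notin\operatorname{Cut}(a)$ and $\log_ax=v^-$.*

*Proof.* Lift to $\mathbb R^2$. We have $|v^+|<|v^-|\le|v^+|+2w$, and all other lifts of $x$ are at distance more than $2$ from $a$. Since $g\ge g_0$, the segment $\gamma^+$ is the unique minimizer in case (a).

In case (b), let $q$ be the center of the disc, and consider any path from $a$ to $a+v^+$. Its endpoints lie outside the disc. If it comes within $\rho$ of $q$, its $g$-length is at least $|v^+|+\eta\rho$. Otherwise it crosses the line through $q$ perpendicular to $\gamma^+$ at distance at least $\rho$ from $q$. Its length is then at least
$$\sqrt{|v^+|^2+4\rho^2}\ge|v^+|+\rho^2\ge|v^+|+\eta\rho.$$
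Either way it is longer than $|v^-|$, so $\gamma^-$ is the unique minimizer.

In both cases the metric is flat near the minimizer, so there are no conjugate points. ∎

The next lemma operates many such switches independently. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on the disc of radius $3$ and is supported in the open disc of radius $4$. Put
$$\beta_j:=2^{-2^j},\qquad\rho_j:=\beta_j^5,\qquad\xi_{ji}:=2^{-j}+i4^{-j}\quad(1\le i\le2^j).$$
Given integers $10\le J\le J'$ and amplitudes $0<\eta_j\le\rho_j$, define the *cells of level $j$*, for $J\le j\le J'$, by
$$E_{ji}:=(\xi_{ji},\xi_{ji}+w_j)\times(1-w_j,1),\qquad w_j:=\eta_j\rho_j/3.\tag{4.1}$$

**Lemma 4.2 (An array of independent switches).** *There are a function $u$ and points $a_S$ on $\{y=0\}$, one for each set $S$ of cells, with the following properties.*

*(a) The function $u$ is a sum over $J\le j\le J'$ of at most $\beta_j^{-3}$ translates of $\eta_j\chi(\cdot/\rho_j)$. Its support and all the $a_S$ lie within $2^{-J}$ of the origin.*

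*(b) For $x\in E_{ji}$, the pair $(a_S,x)$ satisfies the hypotheses of Lemma 4.1(b) if $E_{ji}\in S$, and those of Lemma 4.1(a) otherwise.*

The proof is in Appendix B. Two features of the array produce the sharp density threshold. A single basepoint controls all levels at once. Moreover, when $\eta_j$ is a fixed power of $\rho_j$, each of the $2^j$ cells of level $j$ has area at least $e^{-C2^j}$.

### 4.2 Placing the arrays near a regular Fréchet mean

Put $\mu:=(0,0)$. For each $m\ge m_0$, take an array with levels $J_m,\ldots,J_m'$, translate it by $(\sigma_m,\sigma_m)$, and call its function $u_m$. Assign masses to its cells, with total $\omega_m$. We require
$$0<\sigma_m\le\tfrac1{100},\quad\sigma_{m+1}\le\tfrac34\sigma_m,\quad2^{2-J_m}\le\tfrac{\sigma_m}{10},\quad\omega_m\le\tfrac{\sigma_m}{100},\quad\omega_m=o(\sigma_m),\tag{4.2}$$
and that $u:=\sum_mu_m$ is smooth and at most $\frac14$.

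The bumps, cells, basepoints and segments of array $m$ lie in the strip $|s-\sigma_m|\le\sigma_m/10$. These strips are disjoint, so Lemma 4.2(b) holds for every array in the metric $(1+u)^2g_0$.

Spread each cell's mass uniformly over it. Spread mass $\frac12-\sum_m\omega_m$ uniformly over the square of half-side $\frac1{100}$ centered at $(0,\frac14)$. Let $P$ be the sum of this measure and its image under $(s,y)\mapsto(-s,-y)$. Since $u=0$ on $\operatorname{supp}P$, the densities of $P$ for $g$ and $g_0$ agree. Finally, put
$$Q_{m,n}:=\sum_{E\text{ a cell of array }m}(\mathbb G_n\mathbf 1_E)_+.$$

**Lemma 4.3 (Regularity and divergence).**

*(a) The law $P$ is regular, with mean $\mu$ and $H=2I$.*

*(b) If $m(n)\to\infty$ and $\mathbb EQ_{m(n),n}\to\infty$, there is a divergent basepoint sequence with $d_g(a_n,\mu)\le2\sigma_{m(n)}$.*

*Proof.* (a) Let $F_0$ be the Fréchet function of $P$ for $g_0$, and let $Y\in(-1,1)$ be the vertical coordinate of $X_1$. By symmetry of $P$, the function $F_0$ is even in $y$, and for $0\le y\le1$,
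$$F_0(s,y)-F_0(\mu)=s^2+y^2-4\,\mathbb E(y-Y-1)_+.$$
Only points with $Y<0$ contribute to $4\,\mathbb E(y-Y-1)_+$. The lower square contributes at most $2(y-0.74)_+\le0.52y^2$. On the cells of array $m$ we have $Y\ge-1+0.9\sigma_m$, so the cells contribute at most
$$4y\sum_{m:\,0.9\sigma_m<y}\omega_m.$$
By (4.2), this is at most $0.18y^2$ and is $o(y^2)$ as $y\to0$. Hence
$$F_0(a)-F_0(\mu)\ge0.3|a|^2,\qquad F_0(a)-F_0(\mu)=|a|^2+o(|a|^2).\tag{4.3}$$

We have $F\ge F_0$ everywhere. For $a$ near $\mu$ and $x\in\operatorname{supp}P$, a $g_0$-minimizing segment from $a$ to $x$ has $|ds/dy|\le\frac1{10}$. The support of $u$ lies in the cone $\{|y|\le2s,\ s\le\frac1{50}\}$, so the segment meets it only within $C|a|$ of $\mu$.

Since $u$ is smooth, nonnegative and zero at $\mu$, it is $O(|a|^2)$ there. Therefore $0\le F(a)-F_0(a)\le C|a|^3$ near $\mu$. With (4.3), this proves uniqueness of the mean and the quadratic expansion. Finally, $\Sigma\succ0$ because $P$ has a density.

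(b) Write $m=m(n)$. Let $S$ be the set of cells $E$ of array $m$ with $P_n(E)>P(E)$, and set $a_n:=a_S$. Then $d_g(a_n,\mu)\le\frac54(\sqrt2+0.1)\sigma_m\le2\sigma_m$.

Let $f_S(x)$ be the vertical component of $\log_{a_S}x$, so that $|f_S|\le2$ on $\operatorname{supp}P$. Let $U$ be the union of the cells of array $m$. By Lemmas 4.1 and 4.2,
$$f_S=f_\emptyset-2\sum_{E\in S}\mathbf 1_E\quad\text{on }U.$$
Let $\bar f_S$ be the mean of $f_S$ under $P(\cdot\mid U^c)$. Then
$$\mathbb G_nf_S=-2Q_{m,n}+\mathbb G_n(f_\emptyset\mathbf 1_U)+\bar f_S\,\mathbb G_n\mathbf 1_{U^c}+\frac1{\sqrt n}\sum_{l:\,X_l\notin U}\big(f_S(X_l)-\bar f_S\big).$$

The second and third terms have second moments at most $4$. For the fourth, condition on which cell of array $m$, if any, contains each observation. This fixes $S$, and the observations outside $U$ remain independent with law $P(\cdot\mid U^c)$. So that term also has second moment at most $4$.

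Changing one observation changes $Q_{m,n}$ by at most $n^{-1/2}$, so $\operatorname{Var}Q_{m,n}\le1$ by the Efron–Stein inequality. Thus
$$\|\mathbb G_n\log_{a_n}\|\ge|\mathbb G_nf_S|\ge2\,\mathbb EQ_{m,n}-O_p(1).\qquad∎$$

### 4.3 Many levels: proof of Theorem 3.1(ii) on the cylinder

The probabilistic mechanism is that of the Borisov–Durst theorem (see Dudley 2014): selecting freely among disjoint cells produces fluctuations of order $\sum_E\sqrt{P(E)}$.

*Proof.* By monotonicity, $I(\Psi)=\infty$ is equivalent to $\sum_{l\ge0}\sqrt{2^l\Psi(2^l)}=\infty$. Replacing $\Psi(t)$ by $\min\{\Psi(t),1/t\}$ preserves this divergence, so we may assume $\Psi(t)\to0$. Put
$$p_l:=\tfrac12\big(\Psi(2^l)-\Psi(2^{l+1})\big).$$
Then $\sum_lp_l<\infty$ and $\sqrt{\Psi(2^l)}\le\sum_{k\ge l}\sqrt{2p_k}$. Multiplying by $2^{l/2}$ and summing over $l$ shows that
$$\sum_l\sqrt{2^lp_l}=\infty.\tag{4.4}$$

*Choice of the arrays.* Take $\sigma_m:=2^{-m}/100$ for $m\ge1$. In array $m$, use the amplitudes $\eta_j:=\rho_j^{m+1}$, and divide mass $p_{j+m+5}$ equally among the $2^j$ cells of level $j$. By Lemma 4.2(a),
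$$\|u_m\|_{C^m}\le C_m\sum_{j\ge J_m}\beta_j^{-3}\rho_j=C_m\sum_{j\ge J_m}\beta_j^2,$$
whatever the value of $J_m'$. Successively choose $J_m>J_{m-1}'$ so large that
$$\|u_m\|_{C^m}\le2^{-m-2},\qquad2^{2-J_m}\le\sigma_m/10,\qquad\sum_{l\ge J_m}p_l\le\sigma_m^2.$$
Then use (4.4) to choose $J_m'$ with
$$\sum_{j=J_m}^{J_m'}\sqrt{2^jp_{j+m+5}}>4m.$$
Now (4.2) holds, and $u$ is smooth and at most $\frac14$.

*The tail bound.* On a cell of level $j$ in array $m$, and on its mirror image, (4.1) gives
$$\ln\psi\le\ln w_j^{-2}=\ln9+10(m+2)2^j\ln2\le2^{j+m+5}.$$
The indices $l=j+m+5$ are distinct for distinct pairs $(m,j)$, and $\psi$ is bounded on the two squares. Hence, for large $t$,
$$P\{\ln\psi>t\}\le2\sum_{l:\,2^l>t}p_l\le\Psi(t).$$

*Divergence.* Each array has finitely many cells. For fixed $m$, the ordinary CLT and uniform integrability give
$$\lim_{n\to\infty}\mathbb EQ_{m,n}=\sum_E\sqrt{\frac{P(E)(1-P(E))}{2\pi}}\ge\frac14\sum_{j=J_m}^{J_m'}\sqrt{2^jp_{j+m+5}}>m.$$
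So $\mathbb EQ_{m(n),n}\to\infty$ if $m(n)\to\infty$ slowly enough, and Lemma 4.3 applies. ∎

### 4.4 One level: proof of Theorems 3.2(ii) and 3.3(ii) on the cylinder

*Proof.* Put $\|f\|_W:=\sup_\kappa\|\partial^\kappa f\|_\infty/(|\kappa|!\,W_{|\kappa|})$. We first choose $\chi$ so that every dilate of it has finite norm.

The sequence $b_j^0:=W_{j-1}/(jW_j)$ is decreasing and summable. For sufficiently sparse integers $j_k$, the sequence $b_j:=\sum_kb^0_{\max(j,j_k)}$ is nonincreasing, has sum less than $1$, and satisfies $b_j/b_j^0\to\infty$. By Hörmander (1990, Theorem 1.4.2), $\chi$ can be chosen with
$$|\partial^\kappa\chi|\le C^{|\kappa|}/(b_1\cdots b_{|\kappa|}).$$
Since $b_1^0\cdots b_k^0=1/(k!\,W_k)$, it follows that $\|\chi(\cdot/\rho)\|_W<\infty$ for every $\rho>0$.

Because $\sqrt n\,\delta_n\to\infty$, there are positive numbers $K_m\uparrow\infty$ with
$$K_{m+1}\le\tfrac32K_m,\qquad K_m\le2^{m-1}\min_{4^m\le n<4^{m+1}}\delta_n.$$
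Put $\sigma_m:=K_m2^{-m}$ and $\omega_m:=\sqrt{K_m}\,2^{-m}$. Give array $m$ a single level $J_m$, with $2^{J_m}\ge\max\{4^{m+1},40/\sigma_m\}$, and divide $\omega_m$ equally among its cells. Then (4.2) holds for $m\ge m_0$, with $m_0$ large.

Choose each amplitude so small that $\|u_m\|_W\le2^{-m-2}$. Then $u\le\frac14$, and $g$ is of class $C^W$.

For $4^m\le n<4^{m+1}$, put $m(n):=m$. A cell $E$ of array $m$ has mass $p\le1/(2n)$, so
$$\mathbb E(P_n(E)-p)_+=\mathbb E(p-P_n(E))_+\ge p(1-p)^n\ge p/2.$$
Therefore $\mathbb EQ_{m,n}\ge\sqrt n\,\omega_m/2\ge\sqrt{K_m}/2\to\infty$. Lemma 4.3 gives a divergent basepoint sequence with $d_g(a_n,\mu)\le2\sigma_m\le\delta_n$. For $n<4^{m_0}$, take $a_n:=\mu$. ∎

### 4.5 A singular law: proof of Theorem 3.4 on the cylinder

*Proof.* Let $o:=(0,0)$, and let $P$ be uniform on $[0,\frac1{40}]\times\{1\}$. Consider pairs $A\subset U$ in which $A\subset[0,\frac1{40}]$ is a finite union of closed rational intervals, $U$ is a finite union of open rational intervals, and $P(U\times\{1\})\le\frac1{10}$. List them as $(A_k,U_k)_{k\ge1}$, with each pair occurring infinitely often.

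Put $\alpha_k:=2^{-k}/100$, and let $V_k$ be the part of the open cone
$$\{(\alpha_k+y(\xi-\alpha_k),y):\ \xi\in U_k,\ 0<y<1\}$$
at distance less than $\alpha_k/10$ from $(\alpha_k,0)$. Let $L_k\subset V_k$ be the compact set given by $\xi\in A_k$ and $y=\alpha_k/20$. Choose a smooth $u_k\ge0$, compactly supported in $V_k$ and positive on $L_k$, with $\|u_k\|_{C^k}\le2^{-k-2}$. Put $u:=\sum_ku_k$.

Consider the upward and downward segments from $(\alpha_k,0)$ to the points $(\xi,1)\in\operatorname{supp}P$. They satisfy $|s-\alpha_k|\le|y|/20$, so they miss $o$ and $\operatorname{supp}u_l$ for every $l\ne k$. The downward segments also miss $\operatorname{supp}u_k$, as do the upward segments with $\xi\notin U_k$. The upward segments with $\xi\in A_k$ pass through $L_k$.

Raise the basepoint to $c_k:=(\alpha_k,w)$. By compactness, for sufficiently small $w=w(k)\in(0,\alpha_k)$, Lemma 4.1(b) applies for all $\xi\in A_k$, and Lemma 4.1(a) applies for all $\xi\in[0,\frac1{40}]\setminus U_k$. So the vertical component $f$ of $\log_{c_k}$ equals $-1-w$ over $A_k$ and $1-w$ outside $U_k$. Also $|f|\le2$ on $\operatorname{supp}P$, which gives
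$$Pf\ge0.9(1-w)-0.2>0.$$

Given the sample, let $k$ be the least index such that $A_k\times\{1\}$ contains the sample and $d_g(c_k,o)\le\delta_n$. Put $a_n:=c_k$. Then $P_nf<-1$, so $\|(P_n-P)\log_{a_n}\|\ge1$. ∎

### 4.6 Transfer to an arbitrary closed manifold

Replace $Z$ by the Riemannian product $Z\times\mathbb R^{d-2}$, and $P$ by its product with the uniform law on $[-\frac12,\frac12]^{d-2}$. Logarithms and squared distances split, and the values of the density are unchanged. All the conclusions therefore persist.

Choose $R$ so that the support and all the basepoints lie in the ball $B_R$ about the origin. The closure of $B_{10R}$ lies in a tube $S^1\times B^{d-1}$, which embeds analytically in $\mathbb R^d$ and hence in a chart of $M$. Use a partition of unity to extend the metric from $B_{10R}$ to $M$. In a non-quasianalytic class, the partition and the extension can be taken of class $C^W$.

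A path from $a\in B_{3R}$ to $x\in B_R$ that leaves $B_{10R}$ is too long to be minimizing. Distances, cut relations and logarithms are therefore unchanged for such pairs. For $a\notin B_{3R}$ we have $F(a)\ge4R^2$, whereas $F\le R^2$ at the origin. So no new Fréchet mean appears. This completes the proofs of Theorems 3.1–3.4.

On a torus with sufficiently long remaining periods, no gluing is needed. Discarding finitely many of the $u_m$, or the $u_k$, then makes the metric arbitrarily $C^\infty$-close to the flat one. ∎

## 5. Consequences for tangent-space tests

### 5.1 The arithmetic CLT and the Hotelling statistic

**Corollary 5.1 (Removal of the equicontinuity hypothesis).** *The stochastic equicontinuity condition in alternative (B) of Pal (2026a, Lemma 4.4) follows from the other hypotheses of that alternative. It can therefore be omitted from the arithmetic moving-basepoint CLT, Theorem 4.2(ii) of that paper.*

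*Proof.* Alternative (B) includes assumption (iii) of Hotz, Le and Wood (2024, Theorem 1): each group has a continuous density near $\operatorname{Cut}(\mu)$. The cut locus is compact, so this density is bounded on a smaller neighborhood. Apply Theorem 3.1(i) to each group, with $\Psi=0$. ∎

Now take two independent samples from the *same* regular law $P$, with sizes $n_1+n_2=N$ and $n_1/N\to\lambda\in(0,1)$. Let $A_N(a)$ be the difference of the two averages of $\log_a$, and let $S_N(a)$ be the pooled within-group covariance. The classical statistic is
$$T_N^2(a):=\frac{n_1n_2}{N}\big\langle A_N(a),S_N(a)^{-1}A_N(a)\big\rangle.$$
The two Hessians coincide, so Pal's covariance correction vanishes.

**Corollary 5.2 (Hotelling's test with identical populations).**

*(i) Under the hypotheses of Theorem 3.1(i) or 3.2(i), $T_N^2(a_N)\xrightarrow{\mathcal D}\chi_d^2$ for every measurable $a_N$ that converges to $\mu$ in probability.*

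*(ii) In the examples of Theorems 3.1(ii), 3.2(ii) and 3.3(ii), let $a_N$ be the divergent basepoint computed from the first sample. Then $T_N^2(a_N)\to\infty$ in probability.*

*Proof.* By (2.2) and the law of large numbers, the transported covariance $S_N(a_N)$ converges in probability to $\Sigma$ in both cases. The population terms in the contrast cancel, so
$$\sqrt N\,\tau_{a_N,\mu}A_N(a_N)=\sqrt{N/n_1}\;\mathbb G^{(1)}_{n_1}h_{a_N}-\sqrt{N/n_2}\;\mathbb G^{(2)}_{n_2}h_{a_N}.$$
In (i), condition (2.3) allows us to replace $a_N$ by $\mu$ on the right. The ordinary CLT and Slutsky's theorem finish the proof.

In (ii), the first term diverges in norm. The second is $O_p(1)$, because the second sample is independent of $a_N$. ∎

For instance, the test can have asymptotic Type I error one at a basepoint within $N^{-1/2}\ln\ln N$ of the true mean.

### 5.2 Comparison with earlier equicontinuity results

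**Remark 5.3 (Comparison with Nakabayashi 2026).** Theorem 3.1(i) covers laws whose Fréchet functions are not $C^{1,\alpha}$ near $\mu$ for any $\alpha>0$.

For example, on the circle $F'$ is locally an affine function minus a multiple of the distribution function at the antipode. Take a density with spikes of the form $|t|^{-1}\bigl|\ln|t|\bigr|^{-3}$ that accumulate at the antipode of $\mu$, with sufficiently small and rapidly decreasing weights. Then $F'$ is Hölder on no neighborhood of $\mu$, while (3.1) holds with $\Psi(t)=O(t^{-2})$.

Conversely, the laws in Theorem 3.1(ii) are absolutely continuous, so their Fréchet functions are $C^1$. The Hölder assumption in Nakabayashi's equicontinuity lemma therefore cannot be weakened to $C^1$, even when a positive definite Hessian exists at the mean.

**Remark 5.4 (Scope of the counterexamples).** Our divergent basepoints are designed for the purpose, and they are not sample Fréchet means. They do not contradict the CLTs of Hotz, Le and Wood (2024) or Pal (2026a). They show that a change of basepoint cannot be justified by consistency alone, or by any rate bound $\delta_n$ with $\sqrt n\,\delta_n\to\infty$.

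## 6. Concluding remarks and outlook

On spheres, projective spaces and other closed analytic manifolds, the last term of (1.1) is negligible for every law and every consistent basepoint. On a general smooth manifold this can fail, and $I(\Psi)<\infty$ is exactly the tail condition on the density that prevents the failure.

The thresholds concern classes of metrics and laws. We have not characterized basepoint stability for an individual pair $(g,P)$. Our counterexamples also rely on many basepoints having nearly coincident cut loci, and we do not know whether $\mathcal L(M)$ is a VC-subgraph class for a generic smooth metric.

## Appendix A. Proof of the quantitative stability lemma

*Proof of Lemma 3.5.* (a) Let $\ell(\theta)\le D$ be the cut time in the unit direction $\theta\in T_aM$. Every $x\notin\Omega_t(a)$ has the form $\exp_a(r\theta)$ with $\ell(\theta)/(1+t)<r\le\ell(\theta)$. This gives the distance bound. The volume bound follows in polar coordinates, because the Jacobian of $\exp$ is uniformly bounded on $\{\|v\|\le D\}$.

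(b) Let $\iota$ be the injectivity radius, and put $L:=d_g(a,x)$. If $L\le\iota/2$, the claim follows from smoothness of the logarithm near the diagonal. Assume $L>\iota/2$, and put $v:=\log_ax$ and $\zeta:=\log_xa$. For $0<\varepsilon\le t$, the point $x_\varepsilon:=\exp_x(-\varepsilon\zeta)$ satisfies $d_g(a,x_\varepsilon)=(1+\varepsilon)L$.

*Step 1: $\exp_x$ is injective and nonsingular on a ball $B(\zeta,c_1t)$.* The function $d_g(a,\cdot)+d_g(x_t,\cdot)$ is smooth near $x$ and is minimized at $x$. Hessian comparison gives $\operatorname{Hess}_xd_g(p,\cdot)\le C/d_g(p,x)$ whenever $x\notin\operatorname{Cut}(p)\cup\{p\}$. Applying it with $p=a$ and $p=x_t$ yields
$$-C/t\le\operatorname{Hess}_xd_g(a,\cdot)\le C.$$
So the operator $K:=\operatorname{Hess}^\sharp_x\frac12d_g(a,\cdot)^2$ has norm at most $C/t$.

Let $Y$ be a Jacobi field along $r\mapsto\exp_a(rv)$ with $Y(0)=0$. Then $Y(1)=(D_v\exp_a)Y'(0)$ and $Y'(1)=KY(1)$. Gronwall's inequality, applied backwards to the Jacobi equation, gives
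$$\|Y'(0)\|\le C(\|Y(1)\|+\|Y'(1)\|)\le(C/t)\|Y(1)\|.$$
By constancy of the Wronskian, $D_\zeta\exp_x$ is the adjoint of $D_v\exp_a$. Hence $\|(D_\zeta\exp_x)^{-1}\|\le C/t$.

The map $\log_a\circ\exp_x$ has uniformly bounded second derivatives on a ball of fixed radius about $\zeta$. On $B(\zeta,c_1t)$, with $c_1$ small, its derivative therefore differs from $D_\zeta\exp_x$ by at most half the least singular value of the latter. This proves the claim.

*Step 2: every minimizing vector $\zeta'$ from $x$ to $b$ lies in that ball.* Put $\delta:=ct^4$ and $\varepsilon:=\sqrt\delta\le t$. Since $d_g(a,b)\le\delta$,
$$\big|\|\zeta'\|^2-L^2\big|\le C\delta,\qquad d_g(b,x_\varepsilon)^2\ge(1+2\varepsilon)L^2-C\delta.$$
On the other hand, (2.1) gives
$$d_g(b,x_\varepsilon)^2\le\|\zeta'\|^2+2\varepsilon\langle\zeta',\zeta\rangle+C\varepsilon^2.$$
Combining these inequalities, $L^2-\langle\zeta',\zeta\rangle\le C(\delta/\varepsilon+\varepsilon)$. Therefore
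$$\|\zeta'-\zeta\|^2=2\big(L^2-\langle\zeta',\zeta\rangle\big)+\|\zeta'\|^2-L^2\le C\sqrt c\,t^2.$$
For small $c$, the right side is less than $(c_1t)^2$.

*Step 3: conclusion.* By Steps 1 and 2, the minimizing vector $\zeta'$ is unique and $\exp_x$ is nonsingular at it. Thus $b\notin\operatorname{Cut}(x)$, and so $x\notin\operatorname{Cut}(b)$.

The vectors $-\log_ax$ and $-\log_bx$ are the images of $\zeta$ and $\zeta'$ under the time-one geodesic flow. This flow is Lipschitz on compact sets, and parallel transport is smooth near the diagonal. The bound $\|\zeta'-\zeta\|\le c_1t$ now gives the stated estimate. ∎

## Appendix B. Proof of the array lemma

*Proof of Lemma 4.2.* Put $r_j:=\beta_j^4$, and note that $\beta_{j+1}=\beta_j^2$.

*The basepoints.* Encode the level-$j$ part of $S$ by the integer $k_j\in[0,\beta_j^{-1})$ whose $i$th binary digit is $1$ exactly when $E_{ji}\in S$. Put
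$$\alpha_j:=\sum_{l=J}^jk_lr_l,\qquad\alpha:=\alpha_{J'},\qquad a_S:=(\alpha,0).$$
Then $\alpha_j$ is an integer multiple of $r_j$, and
$$0\le\alpha\le2\beta_J^3,\qquad0\le\alpha-\alpha_j\le2\beta_j^6<r_j.\tag{B.1}$$
In particular, the value of $\alpha_j$ determines $k_J,\ldots,k_j$.

*The bumps.* Take each $j$, each possible value $\alpha'$ of $\alpha_j$, and each $i$ for which the corresponding $k_j$ has $i$th digit $1$. Place a copy of $\eta_j\chi(\cdot/\rho_j)$ at
$$q(j,\alpha',i):=\big(\alpha'+r_j(\xi_{ji}-\alpha'),\ r_j\big).$$
Let $u$ be the sum of these bumps. There are at most $2^j\prod_{l=J}^j\beta_l^{-1}\le\beta_j^{-3}$ of them at level $j$. Together with (B.1), this proves (a).

*Which bumps are met.* Fix $S$ and $x=(\xi,1-w)\in E_{j'i'}$. All bumps lie in $\{0<y<2r_J\}$, so the downward segment $\gamma^-$ misses them.

At height $r_j$, the horizontal offset of $\gamma^+$ from $q(j,\alpha',i)$ is
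$$\Theta=(1-r_j)(\alpha-\alpha')+r_j(\xi_{j'i'}-\xi_{ji}+e),$$
where
$$e:=\frac{\xi-\alpha}{1-w}-(\xi_{j'i'}-\alpha),\qquad|e|\le2w_{j'}\le\tfrac12\,4^{-j'}.$$
There are three cases.

1. If $\alpha'\ne\alpha_j$, then $|\alpha-\alpha'|\ge r_j-2\beta_j^6$, while $|\xi_{j'i'}-\xi_{ji}+e|\le\frac1{10}$. Hence $|\Theta|\ge r_j/2\ge10\rho_j$.
2. If $\alpha'=\alpha_j$ and $(j,i)\ne(j',i')$, then $|\xi_{j'i'}-\xi_{ji}|\ge\max\{4^{-j},4^{-j'}\}$. Hence $|\Theta|\ge\frac12\,4^{-j}r_j-2\beta_j^6\ge10\rho_j$, since $j\ge10$.
3. If $\alpha'=\alpha_j$ and $(j,i)=(j',i')$, then $|\Theta|\le2\beta_j^6+2r_jw_j\le\rho_j$.

The segment $\gamma^+$ has $|ds/dy|\le\frac1{10}$. In the first two cases it therefore stays more than $4\rho_j$ from the center of the bump and misses its support.

The bump in the third case is present exactly when $E_{j'i'}\in S$. If it is absent, the hypothesis of Lemma 4.1(a) holds. If it is present, then $u\ge\eta_{j'}$ on a disc of radius $2\rho_{j'}$ centered on $\gamma^+$, and $2w<\eta_{j'}\rho_{j'}$ by (4.1). These are the hypotheses of Lemma 4.1(b). ∎

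## Appendix C. Table of symbols

| Symbol | Meaning |
|---|---|
| $h_a$ | Logarithm at $a$, parallel transported to $\mu$ |
| $\mathbb G_n$ | Empirical process $\sqrt n(P_n-P)$ |
| $\mathcal L(B)$ | Coordinates of logarithms with basepoint in $B$ |
| $\Psi$, $I(\Psi)$ | Tail bound for $\ln\psi$, and its threshold integral |
| $C^W$ | Denjoy–Carleman class with weights $W$ |
| $\Omega_t(a)$ | Points whose minimizing geodesic from $a$ extends minimally by the factor $1+t$ |
| $u$ | Perturbation in $g=(1+u)^2g_0$ |
| $\rho_j$, $\eta_j$, $w_j$ | Bump scale, bump amplitude and cell width at level $j$ |
| $a_S$ | Basepoint that switches exactly the cells in $S$ |
| $\sigma_m$, $\omega_m$ | Position and total mass of array $m$ |
| $Q_{m,n}$ | Sum of the positive empirical fluctuations of the cells of array $m$ |
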